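# HOW MUCH CAN USEFUL UPDATES LOSE IN NESTED AGENT TRAINING?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a team of delegating agents, upstream updates change the data from which a child policy learns. A recent theorem gives conditions under which updates that help one at a time hurt together in every order. We determine how large this effect can be.

We first keep that theorem's additive finite-batch model, allow any nondecreasing learning curve in $[0,1]$, and let updates remove usable rollout groups independently or with arbitrary correlation. We compute the exact worst-case loss from $n$ updates when every set of at most $k<n$ is useful. For threshold learners, this gives a necessary and sufficient budget condition for failure to be possible. When the expected number $\mu$ of usable groups exceeds a constant, approximating all subset values within $1/10$ requires interactions of worst-case order $\Theta(\min\{n,\sqrt n\,\mu^{1/4}\})$.

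We then drop the finite-batch model. For any learner, a score in $[0,1]$, and fixed updates with total KL budget $K$ over the whole run, the exact worst-case loss is $1-e^{-K}$, even when every proper subset is useful. Among programs that update the child first, $O(n/\epsilon)$ baseline runs select a subset with expected regret at most $1-e^{-K}+\epsilon$. Beating $1-e^{-K}$ by a fixed margin on all teams requires inspecting exponentially many subsets.

## 1 INTRODUCTION

An agent that delegates also supplies its subagents with training data. A change to its policy can therefore improve its own work while slowing the learning of a child. Anonymous (2026) formalize this conflict through update coverage, the probability that a rollout group is usable by the child. Their Theorem 2 concerns a child that improves only after receiving $m$ usable groups. It gives two inequalities under which each upstream update helps alone, while all of them together lose in every order.

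That result and its accompanying parameter regions show that failure can occur. They do not identify all budgets at which it is possible, the largest possible loss, or the protection gained by testing updates in larger sets. They also rely on a specified response of the child to its data. *How much can useful updates lose together, and how much testing does it take to prevent the loss?*

We answer the question in two settings. Within the finite-batch model, we solve the extremal problem at every test size for two classes of routing. Testing every proper subset can still leave almost the child's entire gain at risk. Outside that model, we assume only a bounded score and a KL budget for each update, and again obtain the exact worst case.

The second analysis also yields a selection rule. It scores all updates on runs of the child-only baseline, without training any candidate combination. Its guarantee compares the chosen subset with all $2^n$ subsets.

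Our contributions are:

- We give the exact worst-case loss when all sets of at most $k$ updates are useful, for independent and correlated routing and nondecreasing learning curves (Section 4.1).
- We determine the worst-case interaction order of subset values in that model, up to constants (Section 4.2).
- We prove that the exact worst-case loss for general teams with bounded scores and KL budget $K$ is $1-e^{-K}$ (Section 4.3).
- We give a selection rule whose regret approaches this level, and lower bounds on the cost of approaching or beating it (Section 5).

## 2 Related Work

**Coverage in nested teams.** The closest work is Anonymous (2026), whose two-stage accounting we adopt. Their Remark 2 and Proposition 1 give sufficient regions for failure with a threshold learner. Their Theorem 4 gives a failure of order $1/B$ for a quadratic learner with batch size $B$. These results require usefulness of single updates only. Their controller, LACA, trains each program in a declared list, and its guarantee is relative to that list.

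**Joint policy improvement.** Kuba et al. (2022) show that individually improving updates can conflict, and restore monotonic improvement through sequential updates. TeamTR and SAT develop sequential guarantees for language-model teams (Xie et al., 2026a;b). For static potential games, Cen et al. (2022, Lemma 4.3) control simultaneous natural-gradient steps by a symmetrized KL term whose coefficient is bounded independently of the number of agents. Li et al. (2025) bound the analogous error across the tokens of one policy.

Controlling interactions by a divergence is thus an established idea. Our results add the exact extremal loss, the comparison with the best subset, and the cost of selection. Liu & Xiong (2026) study higher-order interactions in orchestration and certify selection from a fixed finite list of candidates.

**Proof techniques.** Lemma 2 applies the Jensen bound of reward-weighted learning (Dayan & Hinton, 1997) to a score and its complement, in the manner of Bretagnolle & Huber (1979). Ma et al. (2019) use related log-ratio surrogates offline. Square-root likelihood ratios are standard in robust testing (Birgé, 2013). Our selection lower bounds use Assouad's method (1983) and a hidden-set argument like that of Nemhauser & Wolsey (1978). Expanding a polynomial into conjunctions and approximating each one follows Sherstov (2018) and Bun et al. (2019).

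## 3 Problem Setting

**Programs and losses.** There are $n\ge2$ upstream policy owners and one child. Each owner has one fixed proposed update. A program commits the updates in $J\subseteq[n]$ and trains the child, in some order. The child then learns again with upstream policies frozen. The baseline has $J=\varnothing$.

Write $F(J)$ for the gain over the baseline when the child goes first. An instance is **$k$-useful** if $F(J)>0$ whenever $1\le|J|\le k$. Its **loss** is $-F([n])$. The **regret** of a subset $S$ is $\operatorname{Reg}(S)=\max_JF(J)-F(S)$.

**Coverage and routing.** In the finite-batch model, each stage draws $B\ge2$ independent groups. With updates $J$ in effect, a group is usable with probability $s\Lambda_J$. Here $s\in(0,1]$, $\Lambda_\varnothing=1$, and $\Lambda_J$ is nonincreasing in $J$. Put $\mu=Bs$. We consider two forms of routing:

- **Independent routing:** $\Lambda_J=\prod_{j\in J}\lambda_j$, with $\lambda_j\in(0,1]$.
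- **Correlated routing:** $\Lambda_J=\Pr(A\cap J=\varnothing)$, for an arbitrary random set $A\subseteq[n]$.

The set $A$ lists the updates that would remove an otherwise usable group. Independent routing is a special case of correlated routing.

**Learning curves.** A learning curve is a nondecreasing map $h:\{0,\dots,B\}\to[0,1]$. It gives the child's expected gain from a given number of usable groups. Define

$$\mathcal G(p)=\mathbb E\,h(\mathrm{Bin}(B,p)),\qquad C(J)=\mathcal G(s)-\mathcal G(s\Lambda_J).$$

The threshold curve $h_m(N)=\mathbf 1\{N\ge m\}$, for $1\le m\le B$, has $\mathcal G(p)=\Psi_m(p):=\Pr\{\mathrm{Bin}(B,p)\ge m\}$.

## 4 The Loss from Useful Updates

### 4.1 Exact Losses at Every Test Size

The worked example of Anonymous (2026) has $B=512$, $s\approx0.205$, and $m=82$. Two useful updates each multiply coverage by $0.85$. In their best order, they jointly lose about $0.36$ of the gain from a valid child update. We seek the largest such loss.

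**Assumption 1 (Additive finite-batch model).** Update $j$ has direct gain $g_j>0$. In each stage, the child gains $h(N)$ from its $N$ usable groups. All gains add.

With $h=h_m$, this is their Assumption 2 after rescaling. If the updates in $J_{\rm pre}\subseteq J$ precede the child, the gain over the baseline is $F(J)-C(J_{\rm pre})$, where

$$F(J)=\sum_{j\in J}g_j-C(J).$$

Since $C\ge0$, placing the child first is optimal, as in their Corollary 2. A positive loss therefore means failure in every order.

**Theorem 1 (Exact worst-case loss).** *Under Assumption 1, fix $B$, $s$, and $1\le k<n$, and put $\theta=k/n$.*

*(a) For the threshold curve $h_m$, define*

$$c(x)=\begin{cases}\Psi_m(s)-\Psi_m(se^{-x}),&x\ge0\quad\text{(independent routing)},\\ \Psi_m(s)-\Psi_m(s(1-x)),&0\le x\le1\quad\text{(correlated routing)}.\end{cases}$$

*In either class, the supremum of the loss over $k$-useful instances equals*

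$$\sup_x\{c(x)-c(\theta x)/\theta\}.\tag{1}$$

*With independent routing, a $k$-useful instance that fails in every order exists if and only if $Bs>m$. With correlated routing, it exists if and only if $(B-1)s>m-1$.*

*(b) Let $W_{\rm ind}$ and $W_{\rm cor}$ be the suprema when the learning curve also varies. Each is the maximum of (1) over $m$, and*

$$W_{\rm cor}=1-\frac{(1-s+s\theta)^B-(1-\theta)(1-s)^B}{\theta}.\tag{2}$$

The failure conditions do not depend on $k$. Any budget that permits singleton tests to mislead also permits tests of every proper subset to mislead. At the example's $B$ and $s$, with $k=n-1$, Eq. (2) exceeds $0.9999$ for $n=10$ and is about $0.65$ for $n=100$.

**Corollary 1 (How large the tests must be).** *We always have $W_{\rm ind}\le\sqrt\mu\,(n-k)/(2k)$. Along any parameter sequence with $\mu\to\infty$ and $s\to s_0\in[0,1]$, and for $t\in[0,\infty]$,*

$$\sqrt\mu\,(1-\theta)\to t\ \Longrightarrow\ W_{\rm ind}\to2\Phi(\gamma t/2)-1,$$

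$$\mu(1-\theta)\to t\ \Longrightarrow\ W_{\rm cor}\to1-e^{-t}.$$

*Here $\Phi$ is the standard normal distribution function and $\gamma=\sup_{x>0}x/\sqrt{e^x-s_0}$, which equals $2/e$ when $s_0=0$.*

Thresholds are extremal, but large losses do not require a threshold.

**Proposition 1 (Every fixed bounded curve can lose its whole gain).** *Under Assumption 1, let $h:\{0,1,\dots\}\to[0,1]$ be nondecreasing and independent of $B$, with $\Delta=h(\infty)-h(0)>0$. Fix $s$, $1\le k<n$, and $\epsilon>0$. For all large $B$, some $k$-useful instance with independent routing has $F(J)\le-\Delta+\epsilon$ for every $|J|>k$.*

**Result 1: to rule out large losses, usefulness tests may omit only an $O(\mu^{-1/2})$ fraction of updates under independent routing, and an $O(\mu^{-1})$ fraction under correlated routing.**

### 4.2 The Order of Interaction

A controller might instead model subset values by direct terms, pair terms, and higher interactions. Let $\deg_\epsilon F$ be the least degree of a real polynomial in the indicators $\mathbf 1\{j\in J\}$ that is within $\epsilon$ of $F(J)$ for every $J$.

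**Theorem 2 (Interaction order).** *Under Assumption 1, the following hold with absolute implied constants.*

*(a) For correlated routing, any learning curve, $\mu\ge1$, and $0<\epsilon<1/2$,*

$$\deg_\epsilon F=O\big(\min\{n,\sqrt{n/\epsilon}\,\mu^{1/4}\}\big).$$

*(b) For every $n$, $B$, and $s$ with $\mu\ge324$, some instance with independent routing and a threshold curve has*

$$\deg_{1/10}F=\Omega\big(\min\{n,\sqrt n\,\mu^{1/4}\}\big).$$

**Result 2: at accuracy $1/10$, the worst-case interaction order is $\Theta(\min\{n,\sqrt n\,\mu^{1/4}\})$ for both forms of routing.**

### 4.3 General Teams and Learners

Upstream updates may also change the content of the child's data, and their effects need not add. We now remove Assumption 1 and the routing models.

**Assumption 2 (Bounded score and KL budgets).** A run of the child-first program $J$ produces a transcript $\omega$ in a countable set. The transcript includes all training and evaluation, and ends with a score $R\in[0,1]$. The set $J$ affects the run only through the action distributions of upstream owners after the commit. Thus

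$$P_J(\omega)=w(\omega)\prod_{j\in J}\pi_j'(\omega)\prod_{j\notin J}\pi_j(\omega).$$

Here $\pi_j(\omega)$ and $\pi_j'(\omega)$ are the products of owner $j$'s post-commit action probabilities under its current and proposed policies. The factor $w$ does not depend on $J$. For given $K_j\in(0,\infty)$, we have $\mathrm{KL}(P_\varnothing\|P_{\{j\}})\le K_j$.

Put $K=\sum_jK_j$ and $V(J)=\mathbb E_{P_J}R$, so that $F(J)=V(J)-V(\varnothing)$. The child may run any learning algorithm on its observed data, for any number of stages. Suppose the baseline has $N$ post-commit rollouts, each with expected policy divergence at most $\delta$ per owner. The chain rule then allows $K=nN\delta$.

**Theorem 3 (Exact loss under a KL budget).** *Under Assumption 2:*

*(a) The set $S=\{j:F(\{j\})>0\}$ satisfies $\operatorname{Reg}(S)\le1-e^{-K}$. In particular, a $1$-useful instance has loss at most $1-e^{-K}$.*

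*(b) For every $n\ge2$ and all $K_1,\dots,K_n>0$, there are $(n-1)$-useful instances with loss arbitrarily close to $1-e^{-K}$. Their gains can be taken to follow Assumption 1 with a scaled threshold curve and any prescribed $B$, so that the loss occurs in every order.*

The threshold model of Anonymous (2026), with general monotone $\Lambda$, therefore contains the worst cases among all teams and learners satisfying Assumption 2.

**Result 3: under a KL budget $K$, the worst-case loss of a $k$-useful instance is $1-e^{-K}$ for every $1\le k<n$.**

## 5 Selecting Updates from Baseline Runs

**Scoring the updates.** Theorem 3(a) uses exact singleton values, which would have to be estimated by retraining the child for each update. Baseline transcripts are enough. On such a transcript, the ratio $L_j=\pi_j'(\omega)/\pi_j(\omega)$ is obtained by rescoring owner $j$'s recorded actions.

> **Algorithm 1.**
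> 1. Perform $M$ independent baseline runs, each including child training and evaluation.
> 2. For each owner, compute $\widehat Z_j=\frac1M\sum_{i=1}^M(2R^{(i)}-1)\big(\sqrt{L_j^{(i)}}-1\big)$.
> 3. Return $\widehat S=\{j:\widehat Z_j>0\}$, with the child placed first.

**Guarantee and limits.** In the lower bounds, a procedure knows the policies and budgets but not $w$. It may randomize and choose its trials adaptively.

**Theorem 4 (Cost of selection).** *Under Assumption 2:*

*(a) Algorithm 1 satisfies*

$$\mathbb E\operatorname{Reg}(\widehat S)\le1-\exp\Big(-K-\frac n{2M}\Big)\le1-e^{-K}+\frac n{2M}.$$

*(b) Let $M\ge n/4$ and $K_j=1/(4096M)$ for all $j$. Every procedure that uses $M$ runs, of any subsets, has expected regret at least $1-e^{-K}+n/(4096M)$ on some team.*

*(c) Fix any budgets and $\epsilon\in(0,1)$. Suppose a procedure inspects at most $q$ subsets, receiving the exact law $P_J$ for each. If its expected regret is at most $1-e^{-K}-\epsilon$ on every team, then*

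$$q+1\ge(\epsilon/2)\,e^{\epsilon n/2}.$$

Thus $\Theta(n/\epsilon)$ runs are necessary and sufficient for regret $1-e^{-K}+\epsilon$, when $\epsilon$ is small and the guarantee must hold for all budgets. Part (c) applies to pair testing, greedy selection, and any other search over polynomially many subsets.

**Remark 1 (Scope).** The updates are fixed before the runs. Since $K$ accumulates over rollouts, the upper bounds are small only for small updates or short continuations. The examples for Theorems 3(b) and 4(c) change actions on histories that the baseline never reaches, so we do not claim the same constant under a trust region imposed at every history. The examples for Theorem 4(b,c) satisfy Assumption 2 but not Assumption 1. We report no experiments.

## 6 Conclusion

The joint loss from useful updates has an exact worst case under both routing models, and tests of small subsets offer little protection at large budgets. For general teams with bounded scores, the worst case is $1-e^{-K}$. Baseline runs suffice to approach that regret against the best child-first program, while a uniform improvement requires exponential search. The exact constant under per-history trust regions remains open.

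## A Theory and Proofs

### A.1 Proof of Theorem 1

The first lemma reduces unequal updates to equal ones.

**Lemma 1 (Reduction to equal updates).** *Let $I$ be $[0,1]$ or $[0,\infty)$, and let $a\in I$. Let $c$ be nondecreasing and continuously differentiable on $I$, convex on $[0,a]$, and concave beyond $a$. Let $X\in I$ and $\theta\in(0,1)$. If a random variable $Y\in[0,X]$ has $\mathbb EY\ge\theta X$, then some $x\in[0,X]$ with $\theta x\le a$ satisfies*

$$c(X)-\mathbb Ec(Y)/\theta\le c(x)-c(\theta x)/\theta.$$

*Proof.* The case $X=0$ is immediate. Otherwise consider the chord slope $(c(X)-c(y))/(X-y)$ on $[0,X]$, extended by $c'(X)$ at $y=X$. Let $\kappa\ge0$ be its maximum and $b$ its smallest maximizer. If $a<X$, concavity makes this slope nonincreasing on $[a,X]$. Hence $b\le a$ in all cases. The line $\ell(y)=c(X)-\kappa(X-y)$ lies below $c$ on $[0,X]$ and meets it at $b$ and $X$.

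Suppose $b\le\theta X$, and take $x=b/\theta$. We have $\mathbb Ec(Y)\ge\ell(\mathbb EY)\ge\ell(\theta X)$. Since $\ell(y)-\ell(\theta y)/\theta$ is constant in $y$,

$$c(X)-\frac{\mathbb Ec(Y)}\theta\le\ell(X)-\frac{\ell(\theta X)}\theta=\ell(x)-\frac{\ell(b)}\theta\le c(x)-\frac{c(b)}\theta.$$

Suppose instead that $b>\theta X$, and let $\tau$ be the tangent to $c$ at $\theta X$. Convexity gives $\tau\le c$ on $[0,b]$. The slope of $\tau$ is nonnegative and at most

$$\frac{c(b)-c(\theta X)}{b-\theta X}\le\frac{\ell(b)-\ell(\theta X)}{b-\theta X}=\kappa.$$

As $\tau(b)\le\ell(b)$, we also have $\tau\le\ell\le c$ on $[b,X]$. Therefore $\mathbb Ec(Y)\ge\tau(\mathbb EY)\ge c(\theta X)$, and $x=X$ works. □

**Shape of the cost.** The derivative $\Psi_m'(p)$ is a positive multiple of $p^{m-1}(1-p)^{B-m}$.

- With independent routing, $c'(x)$ is a positive multiple of $p^m(1-p)^{B-m}$ at $p=se^{-x}$. This polynomial is strictly unimodal on $[0,1]$, with mode $m/B$.
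- With correlated routing, $c'(x)$ is a positive multiple of $p^{m-1}(1-p)^{B-m}$ at $p=s(1-x)$. This polynomial is strictly unimodal, with mode $(m-1)/(B-1)$.

In both cases $p$ decreases from $s$ as $x$ grows. So $c$ is strictly convex up to some $a\ge0$ and concave afterwards, and $a>0$ exactly when $s$ exceeds the mode. Also $c(0)=0$.

**Upper bound in (a).** Let $J$ be a uniformly random $k$-subset. Averaging $F(J)>0$ gives $\theta\sum_jg_j>\mathbb EC(J)$. Hence

$$-F([n])<C([n])-\mathbb EC(J)/\theta.\tag{3}$$

With independent routing, set $Y=-\log\Lambda_J$ and $X=-\log\Lambda_{[n]}$. Then $\mathbb EY=\theta X$. With correlated routing, set $Y=1-\Lambda_J$ and $X=1-\Lambda_{[n]}$. Every nonempty set meets $J$ with probability at least $\theta$, so $\mathbb EY\ge\theta X$. In both cases $0\le Y\le X$, and the right side of (3) is $c(X)-\mathbb Ec(Y)/\theta$. Lemma 1 bounds it by (1).

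**Lower bound in (a).** Applying Lemma 1 to the constant $Y=\theta X$ shows that the supremum in (1) may be restricted to $\theta x\le a$. Fix such an $x$.

With independent routing, take $\lambda_j=e^{-x/n}$. With correlated routing, let $A=\{j\}$ with probability $x/n$ for each $j$, and let $A$ be empty otherwise. Then $C(J)=c(x|J|/n)$.

Set $g_j=c(\theta x)/k+\epsilon$. For $|J|\le k$, convexity gives $C(J)\le(|J|/k)c(\theta x)$, so $F(J)\ge|J|\epsilon$. The instance is $k$-useful and has loss $c(x)-c(\theta x)/\theta-n\epsilon$. Letting $\epsilon\downarrow0$ proves (1).

If $a=0$, concavity makes (1) zero. If $a>0$, strict convexity makes its value at $x=a$ positive. This proves both failure conditions.

**General curves.** Every curve has the form $h=h(0)+\sum_{m=1}^Bv_mh_m$, with $v_m\ge0$ and $\sum_mv_m\le1$. The right side of (3) is linear in $h$ and vanishes for constants. It is therefore at most the maximum of the nonnegative quantities (1). Part (a) supplies instances approaching this maximum.

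**The closed form.** Consider correlated routing, a threshold $m$, and $x\in[0,1]$. Put $u=s(1-x)$, so $u+x\le1$. Using independent binomials, define

$$\tilde h(i)=\mathbb E\,h_m\big(\mathrm{Bin}(i,u+x)+\mathrm{Bin}(B-i,u)\big).$$

This is a learning curve, and $\mathbb E\tilde h(\mathrm{Bin}(B,p))=\Psi_m(u+xp)$. At $p=s(1-y)$, the last argument equals $s(1-xy)$. The cost function of $\tilde h$ is thus $\tilde c(y)=c(xy)$, and

$$c(x)-c(\theta x)/\theta=\tilde c(1)-\tilde c(\theta)/\theta.$$

Decomposing $\tilde h$ into thresholds shows that it suffices to maximize over $m$ at $x=1$, with zero also allowed as a value.

Write $b_i(p)=\Pr\{\mathrm{Bin}(B,p)=i\}$. At $x=1$, the value for threshold $m$ is

$$1+\frac1\theta\sum_{i=0}^{m-1}\big[(1-\theta)b_i(s)-b_i(s(1-\theta))\big].\tag{4}$$

For $m=B+1$, this expression is zero. The ratio $b_i(s)/b_i(s(1-\theta))$ is nondecreasing in $i$, so the summands change sign at most once, from negative to positive. The maximum over $1\le m\le B+1$ is therefore at an endpoint. At $m=1$, the function $c$ is convex, so (4) is nonnegative. It equals (2). □

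### A.2 Proof of Corollary 1

For any learning curve and $N\sim\mathrm{Bin}(B,p)$ with $0<p<1$, Cauchy–Schwarz gives

$$0\le\mathcal G'(p)=\frac{\operatorname{Cov}(h(N),N)}{p(1-p)}\le\frac12\sqrt{\frac B{p(1-p)}}.\tag{5}$$

Define $d(x)=\max_m\{\Psi_m(se^{-\theta x})-\Psi_m(se^{-x})\}$. Since $0\le c\le1$, Theorem 1 gives

$$\sup_xd(x)-\frac{1-\theta}\theta\le W_{\rm ind}\le\sup_xd(x).\tag{6}$$

With independent routing, (5) implies $c'(y)\le\frac12\sqrt{\mu/(e^y-1)}$. Integrating from $\theta x$ to $x$ yields

$$d(x)\le\frac{\sqrt\mu\,(1-\theta)}{2\theta}\,\psi(\theta x),\qquad\psi(y)=\frac y{\sqrt{e^y-1}}.\tag{7}$$

We have $\psi\le1$ because $e^y-1\ge y+y^2/2+y^3/6\ge y^2$. This proves the finite bound.

Suppose $\sqrt\mu(1-\theta)\to t<\infty$, so that $\theta\to1$. Let $x$ converge to $x_0\in(0,\infty)$ along the sequence. The two binomials defining $d(x)$ have variances asymptotic to $\mu e^{-x_0}(1-s_0e^{-x_0})\to\infty$. The difference of their means is asymptotic to $\mu e^{-x_0}(1-\theta)x_0$. The Berry–Esseen theorem gives

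$$d(x)\to\sup_z\{\Phi(z+r)-\Phi(z)\}=2\Phi(r/2)-1,\qquad r=\frac{tx_0}{\sqrt{e^{x_0}-s_0}}.$$

The convergence is therefore uniform on compact subsets of $(0,\infty)$. Since $\psi$ vanishes at $0$ and $\infty$, (7) makes $d$ uniformly small outside a sufficiently large compact set. Eq. (6) now gives the first limit. For finite $t$, the second limit follows directly from (2).

For $t=\infty$, use (1) to define both quantities for real $\theta\in(0,1)$. Lemma 1, Eq. (2), and the finite-$t$ limits remain valid. If $\theta'<\theta$ and $\theta x\le a$, convexity gives $c(\theta'x)/\theta'\le c(\theta x)/\theta$. Both quantities are therefore nonincreasing in $\theta$. They are at most one, so comparison with arbitrarily large finite $t$ gives the limit one. □

### A.3 Proof of Proposition 1

Take $\lambda_j=\lambda=B^{-1/(k+1/2)}$ and $g_j=\epsilon/(2n)$. The expected usable count $Bs\lambda^{|J|}$ tends to infinity for $|J|\le k$ and to zero for $|J|>k$. The count itself has the same limits in probability. Since $h$ is bounded, $C(J)\to0$ in the first case and $C(J)\to\Delta$ in the second. There are finitely many subsets, so all required inequalities hold for large $B$. □

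### A.4 Proof of Theorem 2

We use three published results, each with absolute constants.

1. **Jackson's theorem** (DeVore & Lorentz, 1993). An even, $2\pi$-periodic, $L$-Lipschitz function is uniformly within $O(L/D)$ of a cosine polynomial of degree at most $D$, for every $D\ge1$.
2. **Buhrman et al. (1999).** For $0<\delta\le1/3$, the OR of at most $n$ bits is uniformly within $\delta$ of a polynomial of degree $O(\sqrt{n\log(1/\delta)})$.
3. **Paturi (1992).** For $1\le r\le n/2$, a polynomial uniformly within $1/3$ of $\mathbf 1\{|J|\ge r\}$ has degree $\Omega(\sqrt{nr})$.

**Upper bound.** Degree $n$ always suffices. Set $y=(1-\cos u)/2$ and $f(u)=\mathcal G(sy)$. By (5),

$$|f'(u)|=s\sqrt{y(1-y)}\,\mathcal G'(sy)\le\frac12\sqrt{\frac{\mu(1-y)}{1-sy}}\le\frac{\sqrt\mu}2$$

for $0<y<1$, and hence the final bound holds everywhere by continuity. Jackson's theorem gives $D=O(\sqrt\mu/\epsilon)$ and a polynomial

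$$Q(y)=\sum_{i=0}^Dt_iT_i(1-2y)=\sum_{i=0}^Dq_iy^i$$

within $\epsilon/2$ of $\mathcal G(sy)$ on $[0,1]$. Here $T_i$ is the $i$th Chebyshev polynomial.

Since $|Q|\le2$, its cosine coefficients satisfy $|t_i|\le4$. The Chebyshev recurrence bounds the sum of absolute coefficients of $T_i(1-2y)$ by $7^i$. Thus $\sum_i|q_i|\le7^{D+1}$.

For independent copies $A_1,\dots,A_i$ of $A$,

$$\Lambda_J^i=\mathbb E\,\mathbf 1\{J\cap(A_1\cup\dots\cup A_i)=\varnothing\}.$$

Each indicator is one minus an OR of at most $n$ membership bits. Replace it by an approximant with error $\delta=\epsilon\,7^{-D-1}/2$, take expectations, and sum with coefficients $q_i$. The result is within $\epsilon$ of $\mathcal G(s\Lambda_J)$ and has degree

$$O\big(\sqrt{n(D+\log(1/\epsilon))}\big)=O\big(\sqrt{n/\epsilon}\,\mu^{1/4}\big).$$

The remaining terms of $F$ have degree at most one.

**Lower bound.** Set $r=\min\{\lfloor n/2\rfloor,\lfloor\sqrt\mu/18\rfloor\}\ge1$, $\lambda_j=e^{-1/r}$, and $g_j=2$. The expected usable counts at $|J|=r-1$ and $|J|=r$ are $\mu e^{-1+1/r}$ and $\mu/e$. They differ by at least $\mu/(er)$. Let $m$ be the ceiling of their midpoint, so that $1\le m\le B$.

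Both counts have variance at most $\mu$. By Chebyshev's inequality, each falls on the opposite side of the midpoint from its mean, or on the midpoint, with probability at most $4e^2r^2/\mu<1/10$. Monotonicity in $|J|$ shows that

$$1-\Psi_m(s\Lambda_J)=1-\Psi_m(s)+2|J|-F(J)$$

is within $1/10$ of $\mathbf 1\{|J|\ge r\}$ for all $J$.

An approximant to $F$ with error $1/10$ is nonconstant, since $F(\varnothing)=0$ and $F(\{j\})\ge1$. It therefore yields an approximant to $\mathbf 1\{|J|\ge r\}$ with error $1/5$ and no larger degree. Paturi's theorem gives the claim. □

### A.5 Proof of Theorem 3

Write $\mathbb E_0$ for expectation under $P_\varnothing$. On its support, the finite KL budgets give $0<L_j<\infty$. The product $L_J=\prod_{j\in J}L_j$ equals $P_J/P_\varnothing$ there. Consequently,

$$\mathbb E_{P_J}f\ge\mathbb E_0[fL_J]\qquad\text{for every }f\ge0.\tag{8}$$

In particular $\mathbb E_0L_j\le1$, and $\log L_j$ is integrable. Define

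$$\alpha_j=-\mathbb E_0[R\log L_j],\qquad\beta_j=-\mathbb E_0[(1-R)\log L_j].$$

Then $\alpha_j+\beta_j=\mathrm{KL}(P_\varnothing\|P_{\{j\}})\le K_j$.

**Lemma 2 (Comparison with every subset).** *Let $S\subseteq[n]$ and $e_1,\dots,e_n\ge0$. Suppose $\beta_j\ge-e_j$ for $j\in S$ and $\alpha_j\ge-e_j$ for $j\notin S$. Then*

$$\operatorname{Reg}(S)\le1-\exp\Big(-K-\sum_je_j\Big).$$

*Proof.* Fix $J$. Eq. (8), the weighted arithmetic–geometric mean inequality, and Jensen's inequality give

$$\begin{aligned}V(S)+1-V(J)&\ge\mathbb E_0[RL_S+(1-R)L_J]\\&\ge\mathbb E_0\big[L_S^RL_J^{1-R}\big]\\&\ge\exp\Big(-\sum_{j\in S}\alpha_j-\sum_{j\in J}\beta_j\Big).\end{aligned}$$

An owner in both sets contributes at most $K_j$ to the two sums. An owner in $S$ only contributes $\alpha_j\le K_j-\beta_j\le K_j+e_j$. An owner in $J$ only contributes $\beta_j\le K_j-\alpha_j\le K_j+e_j$. All others contribute zero. Rearranging proves the lemma. □

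**Part (a).** By (8) and $L_j\ge1+\log L_j$, we have $V(\{j\})\ge V(\varnothing)-\alpha_j$. The same argument for $1-R$ gives $V(\{j\})\le V(\varnothing)+\beta_j$. Hence

$$-\alpha_j\le F(\{j\})\le\beta_j.$$

So $\beta_j\ge0$ on $S$ and $\alpha_j\ge0$ outside $S$. Lemma 2 applies with every $e_j=0$. For a $1$-useful instance, $S=[n]$, and comparison with $\varnothing$ bounds the loss.

**Part (b).** Fix $\epsilon\in(0,1)$. In each of the $B$ continuation groups, the owners act as follows.

1. Each owner independently decides whether to raise a flag. Its current policy never does. Its proposed policy does so with probability $1-e^{-(1-\epsilon)K_j/B}$.
2. If no flag is raised, the group is usable.
3. Otherwise every owner votes, choosing $0$ under its current policy and $1$ under its proposed policy. The group is usable unless all votes are $1$.

During evaluation, each owner attempts a separate side task. It succeeds with probability $0$ under its current policy and $1-e^{-\epsilon K_j}$ under its proposed policy. Set

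$$R=(1-\epsilon)\mathbf 1\{\text{all }B\text{ groups are usable}\}+\frac\epsilon n\,\#\{\text{side tasks solved}\}.$$

The baseline never reaches a vote, so $\mathrm{KL}(P_\varnothing\|P_{\{j\}})=(1-\epsilon)K_j+\epsilon K_j=K_j$. The gains are those of Assumption 1 with

$$s=1,\qquad h=(1-\epsilon)h_B,\qquad g_j=\frac\epsilon n\big(1-e^{-\epsilon K_j}\big).$$

Coverage is $\Lambda_J=1$ for $J\ne[n]$, and $\Lambda_{[n]}=e^{-(1-\epsilon)K/B}$. The child's first-stage gain is common to all child-first programs and cancels from $F$.

Every nonempty proper subset has $F(J)=\sum_{j\in J}g_j>0$. The loss is at least $(1-\epsilon)(1-e^{-(1-\epsilon)K})-\epsilon$, which tends to $1-e^{-K}$ as $\epsilon\downarrow0$. □

### A.6 Proof of Theorem 4

**Part (a).** Define

$$U_j=\sqrt{L_j}-1,\qquad H_j=-2\,\mathbb E_0U_j,\qquad Z_j=\mathbb E_0[(2R-1)U_j].$$

Since $U_j^2=L_j-1-2U_j$ and $\mathbb E_0L_j\le1$, we have $\mathbb E_0U_j^2\le H_j$. The error $\xi_j=\widehat Z_j-Z_j$ therefore satisfies $\mathbb E\xi_j^2\le H_j/M$. The inequality $\log L_j\le2U_j$ gives

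$$\alpha_j\ge H_j/2-Z_j,\qquad\beta_j\ge H_j/2+Z_j.$$

If $H_j=0$, then $L_j=1$ almost surely and $\alpha_j=\beta_j=0$. In that case put $e_j=0$. Otherwise put $e_j=\xi_j^2/(2H_j)$. Expanding $(H_j-|\xi_j|)^2\ge0$ gives $H_j/2-|\xi_j|\ge-e_j$.

If $j\in\widehat S$, then $Z_j\ge-|\xi_j|$, so $\beta_j\ge-e_j$. If $j\notin\widehat S$, then $Z_j\le|\xi_j|$, so $\alpha_j\ge-e_j$. Lemma 2 thus applies to every realization of the data. Since $\mathbb Ee_j\le1/(2M)$ and $y\mapsto1-e^{-K-y}$ is increasing and concave, taking expectations proves the claim.

**Part (b).** Put $\rho=\sqrt{n/(64M)}\le1/4$ and $\zeta=\rho/8$. Then $K=\zeta^2$.

For each $\sigma\in\{-1,1\}^n$, define a team that calls one uniformly random owner $I$. That owner outputs $X\in\{-1,1\}$, with mean $0$ under its current policy and mean $\zeta$ under its proposed policy. The score is Bernoulli with mean $1/2+\rho\sigma_IX$. Owner $j$ has divergence

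$$-\frac1{2n}\log(1-\zeta^2)\le\frac{\zeta^2}n=K_j.$$

The value is $V(J)=1/2+(\rho\zeta/n)\sum_{j\in J}\sigma_j$. Regret is therefore $\rho\zeta/n$ times the number of owners whose membership in the output disagrees with $\sigma_j=1$.

Compare two teams that differ only in $\sigma_j$. Whatever subset is run, the KL divergence between their transcripts is at most

$$\frac1n\cdot\frac{(2\rho)^2}{1/4-\rho^2}\le\frac{64\rho^2}{3n},$$

by the chi-square bound on Bernoulli KL divergence. The chain rule bounds the divergence over $M$ adaptive runs by $1/3$. Pinsker's inequality then bounds total variation by $1/2$.

For uniformly random $\sigma$, each membership decision is thus wrong with probability at least $1/4$. Some team has expected regret at least

$$\frac{\rho\zeta}4=2K\ge1-e^{-K}+\frac n{4096M}.$$

**Part (c).** Use one round of the flags and votes from Appendix A.5, with proposed flag probabilities $1-e^{-K_j}$. For a hidden set $J^\star$, give score one exactly when a flag is raised and the set of owners voting $1$ equals $J^\star$. Give score zero otherwise. The KL budgets hold with equality, and

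$$V(J^\star)=1-\exp\Big(-\sum_{j\in J^\star}K_j\Big),\qquad V(J)=0\quad(J\ne J^\star).$$

For $J\ne J^\star$, the law $P_J$ equals that of a null team with the same policies whose score is always zero.

Include each owner in $J^\star$ independently with probability $1-\epsilon/2$. Every fixed set then has probability at most $(1-\epsilon/2)^n\le e^{-\epsilon n/2}$. Concavity gives $1-e^{-y}\ge(y/K)(1-e^{-K})$ on $[0,K]$, so

$$\mathbb EV(J^\star)\ge(1-\epsilon/2)(1-e^{-K})\ge1-e^{-K}-\epsilon/2.$$

Fix the procedure's random seed and run it on the null team. Its inspected subsets and its output form a list of at most $q+1$ sets. If $J^\star$ is absent from the list, the procedure behaves identically on the hidden-set team and has regret $V(J^\star)$. Averaging over $J^\star$ and the seed gives expected regret at least

$$1-e^{-K}-\epsilon/2-(q+1)e^{-\epsilon n/2}.$$

By hypothesis, this is at most $1-e^{-K}-\epsilon$. Hence $q+1\ge(\epsilon/2)e^{\epsilon n/2}$. □
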